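# Mind the Schedule: Smart Mining against Punctual Difficulty Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goren and Spiegelman showed that a miner can profit by idling in alternate epochs, and traced this to difficulty being adjusted in discrete steps. We ask how much of the profit is forced by discreteness. Call a difficulty rule *Δ-punctual* if it keeps the chain within about Δ epochs of its issuance schedule whenever the total mining power stays in a known range. Consider a miner who faces constant competing power, chooses her own power once per epoch, and whose best constant power lies strictly between zero and her capacity.

Against every punctual rule that fixes the difficulty at the start of each epoch, on-off mining earns her strictly more than any constant power. This holds in the deterministic model and with Poisson block arrivals. The smallest advantage that a rule can concede is $(C+o(1))/\Delta^2$ as $\Delta\to\infty$, and we determine $C$. A single rule attains this bound without knowing her size or her costs. In comparison, every Δ-punctual tuning of ASERT, the rule of Bitcoin Cash, concedes $\Omega(1/\Delta)$, while in the deterministic model continuous adjustment concedes nothing.

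## 1 Introduction

A proof of work (PoW) cryptocurrency promises to mint coins on a schedule. It cannot control how much power the miners invest, so it controls the *difficulty*, the amount of work needed to mint a coin. The difficulty is fixed for one *epoch*, which may be a single block or thousands of them, and is then revised according to the observed block times.

Miners who pay for electricity can exploit the revision. In the *smart mining* strategy of Goren and Spiegelman [1], a miner idles for an epoch and returns once the difficulty has dropped. In their *smarter mining* strategy she idles only part of her power. Their paper ends with a diagnosis: the attack arises because a discrete process stands in for a continuous one. In this paper we test this diagnosis. Does discreteness alone make the attack profitable, however cleverly the difficulty is computed? If so, by how much?

Two things must be settled first. Part of a smart miner's gain has nothing to do with timing, since a large miner can also gain by running permanently below capacity. We therefore measure her *premium*, the long-run profit per time unit in excess of that of her best constant power. We must also require the rule to do its job. We ask that it be *Δ-punctual*, meaning that it keeps the chain within Δ epochs of its schedule, up to an expected overshoot of one epoch.

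Suppose that the other miners have constant total power $a$, and that our miner raises the total to $M$ at full capacity. She pays $c$ per hash and chooses her power once per epoch. Suppose that her best constant choice gives total power $r$, with $a<r<M$. In the setting of [1], this is exactly the case in which smarter mining is profitable. We prove that, as $\Delta\to\infty$, the infimum of her premium over all Δ-punctual rules is

$$
(1+o(1))\;cr\left(\frac{\pi S}{4\Delta}\right)^{2},
\qquad
S=\nu+(1+\nu)\frac{(r-a)(M-r)}{aM}. \tag{1}
$$

Here $\nu=0$ in the deterministic model of [1], and $\nu=1/B$ when an epoch consists of $B$ blocks with Poisson arrivals.

The lower bound covers randomized rules with unlimited memory, even if they are tailored to the miner. The upper bound is attained for all such miners by one rule, which we call the *tangent rule*. For contrast, we show that the premium is zero under continuous adjustment in the deterministic model. We also show that every Δ-punctual rule whose difficulty is a nonincreasing function of the chain's current lateness concedes $\Omega(1/\Delta)$ to some miner.

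The reason for (1) is as follows. A punctual rule must lower the difficulty as the chain gets later, and an on-off miner earns in proportion to the slope of this response. On the other hand, she loses in proportion to the squared distance between the difficulty and her preferred level. The rule can therefore afford a slope proportional to a constant plus this squared distance. The solution of that differential equation is a tangent, and $\pi$ is the width of one of its branches.

Strategic responses to difficulty adjustment have mostly been studied one rule at a time. Fiat et al. [2] showed that under Bitcoin's rule steady mining is not an equilibrium of their energy game unless there are very few miners. Noda et al. [3] and Kim and Seo [4] give conditions under which that rule is unstable. The related strategy of hopping between coins is analyzed in [5, 6, 7]. On the design side, Bonded Mining [8] has miners commit to their power and post deposits. Lundeberg's ASERT [9] ties the difficulty to the schedule. Ilie et al. [10] derive its continuously updated form, observe that it is independent of the chain's history, and show by simulation that it removes severe oscillations. Our short argument for continuous adjustment builds on their observation. To the best of our knowledge, neither a lower bound for all punctual rules nor a punctual rule with premium $o(1/\Delta)$ was known.

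Some of our tools have counterparts elsewhere. Up to a constant, the tangent is the logarithmic derivative of the squared cosine density in Bickel's work on estimating a bounded mean [11]. An inverse-square law also governs the power–delay tradeoff of Berry and Gallager [12]. We use an exponential drift argument in the manner of Hajek [13], and the tracking forecasts of Mannor, Shamma and Arslan [14]. All proofs below are self-contained.

Section 2 reviews difficulty rules and Section 3 defines the model. Section 4 analyzes the miner's strategies and proves the lower bounds. Section 5 constructs the tangent rule and draws the consequences for equilibria. Section 6 concludes.

## 2 Difficulty adjustment overview

An epoch consists of a fixed number of blocks, pays a fixed reward, and is meant to last $\tau$ time units. It is convenient to express the difficulty as the total power $D$ at which the epoch would last $\tau$ in expectation.

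Bitcoin sets $D$ to the power measured in the previous epoch, and makes no attempt to recover lost time. If a miner with a share $x$ of the power follows smart mining, epochs alternately last $\tau/(1-x)$ and $(1-x)\tau$. The chain then falls behind by $x^2\tau/(1-x)$ every two epochs, so Bitcoin's rule is not punctual.

ASERT, used by Bitcoin Cash since 2020, keeps track of the *lag* $\ell$, the number of epochs by which the chain is behind schedule. It sets $D=D_0e^{-\eta\ell}$ for a parameter $\eta>0$, and its epochs are single blocks. A smaller $\eta$ gives a gentler response but allows a larger lag.

## 3 Model and Definitions

**Epochs.** At the start of epoch $k$, a *rule* announces a number of hashes $H_k>0$. It may use the whole history of announcements and durations, and it may randomize. The difficulty is $D_k=H_k/\tau$. The miners then choose their powers, which stay fixed during the epoch, as in [1]. If the total power is $h_k$, the epoch lasts
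$$t_k=\xi_kH_k/h_k .$$
Its reward $w$ is divided, in expectation, in proportion to power. We write $W=w/\tau$.

The $\xi_k$ are copies of a positive random variable $\xi$ with mean $1$, variance $\nu$, and a finite exponential moment. Each $\xi_k$ is independent of the past and of $H_k,h_k$. The model of [1] is the case $\xi\equiv1$. For an epoch of $B$ Poisson blocks, $\xi$ is an average of $B$ standard exponentials and $\nu=1/B$.

**Punctuality.** The total power lies in a publicly known range $[h_{\min},h_{\max}]$, where $0<h_{\min}<h_{\max}$. The lag at the start of epoch $k$ is $\ell_k=\sum_{j<k}(t_j/\tau-1)$. A rule is *Δ-punctual* if, for every adaptive choice of powers in the range,
$$\mathbb E\,(|\ell_k|-\Delta)^+\le1\qquad\text{for all }k .$$
It is *punctual* if it is Δ-punctual for some Δ. The definition gives $\mathbb E|\ell_k|\le\Delta+1$ and $\Pr(|\ell_k|>(1+\varepsilon)\Delta)\le1/(\varepsilon\Delta)$.

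**Utility.** We fix a miner with capacity $m>0$, cost $c>0$ per hash, and fixed cost $FC$ per time unit. The others mine with constant total power $a$. A *strategy* chooses $h_k\in[a,M]$, where $M=a+m$, given the history and $H_k$. We assume $[a,M]\subseteq[h_{\min},h_{\max}]$. Her profit in epoch $k$ is
$$w\frac{h_k-a}{h_k}-c(h_k-a)t_k-FC\,t_k=w-\frac{aw}{h_k}-c\,\xi_kH_k+(ca-FC)\,t_k .$$

Let $u_K$ be her expected profit in the first $K$ epochs, divided by their expected duration. Under a punctual rule this duration is $K\tau+O(1)$, so
$$u_K=W+ca-FC-\frac1K\sum_{k\le K}\mathbb E\Big[\frac{aW}{h_k}+cD_k\Big]+O(1/K). \tag{2}$$
If $h_k=h$ for all $k$, punctuality forces the average of $\mathbb E D_k$ to tend to $h$. Hence, under every punctual rule, constant mining earns
$$U(h)=(h-a)(W/h-c)-FC .$$
The function $U$ is strictly concave, with maximum at $r=\sqrt{aW/c}$. Let $h^*$ be its maximizer on $[a,M]$. The miner's *premium* is
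$$P=\sup_{\text{strategies}}\ \limsup_{K\to\infty}u_K-U(h^*).$$
Our lower bounds also hold with $\liminf$ in place of $\limsup$.

The miner is *interior* if $a<r<M$. To compare with [1], let $x=m/M$ and $y=FC/(FC+cm)$, and assume as they do that full-power mining breaks even. Then $r=M\sqrt{(1-x)/(1-y)}$, so the miner is interior exactly when $x>y$. By their formula, idling power $m'>0$ in alternate epochs is profitable when $x(1-m'/M)>y$. Such an $m'$ exists under the same condition.

**Normalization.** For an interval $I=[a',M']$ put
$$S_I(h)=\nu+(1+\nu)\frac{\big((h-a')(M'-h)\big)^+}{a'M'},$$
and let $S(h)=S_{[a,M]}(h)$.

For an interior miner we write $v_k=r/h_k$ and $d_k=D_k/r$. Full power is $v=\alpha:=r/M<1$, and idling is $v=\beta:=r/a>1$. Let $\kappa=\min(1-\alpha,\beta-1)$. In each epoch the lag changes by $z_k=d_kv_k\xi_k-1$, and (2) becomes
$$u_K-U(r)=\frac{cr}{K}\sum_{k\le K}\mathbb E\,[2-v_k-d_k]+O(1/K). \tag{3}$$
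If $v$ takes the values $\alpha,\beta$ with mean $1$, independently of $\xi$, then
$$\mathbb E(v\xi-1)^2=\nu+(1+\nu)(\beta-1)(1-\alpha)=S(r). \tag{4}$$

## 4 Rational Mining against Punctual Rules

Throughout this section the miner is interior.

### 4.1 Continuous Adjustment

We first remove the epochs from the deterministic model. The difficulty $D$ and the power $h$ may now change at every instant. Each hash earns $W/D$, and the lag evolves by $\tau\dot\ell=1-h/D$.

Let $D=f(\ell)$, where $f$ is a decreasing Lipschitz map of $[-\Delta,\Delta]$ onto $[h_{\min},h_{\max}]$. The lag cannot leave $[-\Delta,\Delta]$. Since $h-D=-\tau\dot\ell D$, the miner's profit rate is
$$(h-a)(W/D-c)-FC=U(D)-\tau\,\big(W-cf(\ell)\big)\,\dot\ell .$$
The first term is at most $U(r)$. The second is the time derivative of a bounded function of $\ell$, so its long-run average is zero. This proves the following.

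**Proposition 1.** *In the deterministic model with continuous adjustment, for every $\Delta>0$ there is a rule that keeps $|\ell|\le\Delta$ and under which no interior miner earns more than $U(r)$ in the long run.*

### 4.2 Smart Mining against Lag-Based Rules

We return to epochs. Call a rule *lag-based* if $D_k=f(\ell_k)$ for a nonincreasing function $f$, as in ASERT. Against a Δ-punctual rule of this kind, let the miner idle when $D_k\ge r$ and mine at full power otherwise.

**Expected profit.** The sums $\sum_{k\le K}\mathbb E[d_kv_k-1]=\mathbb E\ell_{K+1}$ are bounded, so we may add $d_kv_k-1$ to each term in (3). The term becomes
$$(1-v_k)(1-d_k)\ge\kappa\,|1-d_k| .$$

Take $0<\gamma\le\kappa/(2\beta)$, and suppose that the set
$$T=\{\ell\in[-2\Delta,2\Delta]:|f(\ell)/r-1|<\gamma\}$$
has diameter less than $\kappa/2$. If $\ell_k\in T$, then $|d_kv_k-1|\ge\kappa-\beta\gamma\ge\kappa/2$. So $|z_k|\ge\kappa/2$, and hence $\ell_{k+1}\notin T$, with probability at least
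$$b=\min\{\Pr(\xi\ge1),\Pr(\xi\le1)\}>0.$$
It follows that $\Pr(\ell_k\notin T)+\Pr(\ell_{k+1}\notin T)\ge b$. Since $\Pr(|\ell_k|>2\Delta)\le1/\Delta$, we get
$$P\ge cr\kappa\gamma\,(b/2-1/\Delta).$$
It remains to arrange that $\gamma$ has order $1/\Delta$.

**General lag-based rules.** Fix $a,M,W$. Let $\kappa_0>0$ be the least value of $\kappa$ as $r$ ranges over the middle third of $[a,M]$. Split this third into $N=\lceil16\Delta/\kappa_0\rceil$ equal open intervals. Their preimages under $f$ are disjoint intervals, so one preimage meets $[-2\Delta,2\Delta]$ in length at most $\kappa_0/4$. Let $r$ be the midpoint of the corresponding interval, that is, take the cost $c=aW/r^2$. Then $\gamma=(M-a)/(6Nr)$ works for large Δ.

**ASERT.** We claim that $\eta\Delta$ is bounded away from zero for large Δ. Suppose instead that $\eta\Delta\to0$ along a sequence with $\Delta\to\infty$.

Under constant power $a$, the average of $\mathbb E D_k$ tends to $a$. Thus $D_0e^{-2\eta\Delta}(1-1/\Delta)\le a$. Now use constant power $M$ for $K=\lceil2(\Delta+1)M/(M-a)\rceil$ epochs. The lag drops by at most one per epoch, so $D_k\le D_0e^{\eta K}\le(1+o(1))a$ throughout. Hence
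$$\mathbb E\ell_{K+1}\le-K(1-a/M-o(1))<-(\Delta+1),$$
contradicting punctuality.

For any interior miner, $T$ has diameter at most $\eta^{-1}\ln\frac{1+\gamma}{1-\gamma}$. So a small multiple of $1/\Delta$ serves as $\gamma$. We have proved the following.

**Theorem 2.** *Fix $a,M,W$ and let $\Delta\to\infty$. Every Δ-punctual lag-based rule concedes a premium $\Omega(1/\Delta)$ to some miner whose $r$ lies in the middle third of $[a,M]$. Every Δ-punctual ASERT rule concedes $\Omega(1/\Delta)$ to each fixed interior miner.*

### 4.3 Smart Mining against Every Rule

Against a general rule, the miner treats lag as an asset, because the rule will eventually have to remove it by offering easy epochs.

**Accounting.** Let $p$ be a bounded, positive, nondecreasing Lipschitz function of the lag, and let $\Phi'=p$. With $z=dv\xi-1$, define
$$G(\ell,d,v)=2-v-d+\mathbb E\,\Phi(\ell+z)-\Phi(\ell).$$
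Since $\Phi$ is Lipschitz and $\mathbb E|\ell_k|$ is bounded, we may replace $2-v_k-d_k$ by $G(\ell_k,d_k,v_k)$ in (3). Writing $p=p(\ell)$ and expanding gives
$$G=-\frac{(p-1)^2}{p}+(dp-1)\Big(v-\frac1p\Big)+\mathbb E\,R(\ell,z), \tag{5}$$
where
$$R(\ell,z)=\Phi(\ell+z)-\Phi(\ell)-pz=\int_0^z(z-\zeta)\,p'(\ell+\zeta)\,d\zeta\ \ge0 .$$

**The strategy.** Fix $\varepsilon\in(0,1/4)$, write $S=S(r)$, and set
$$\omega=\frac{(1-2\varepsilon)\pi}{2\Delta},\qquad\theta=\frac{(1-\varepsilon)\,\omega S}{2}.$$
Let $p(\ell)=1+\theta\tan(\omega\ell)$ for $|\ell|\le(1+2\varepsilon)\Delta$, and extend $p$ continuously by constants. In each epoch the miner chooses the $v\in\{\alpha,\beta\}$ with the larger value of $G$.

The difference $G(\ell,d,\beta)-G(\ell,d,\alpha)$ increases with $d$. So she idles when the difficulty exceeds a threshold that depends on the lag, and mines at full power otherwise.

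In the following estimates $\Delta\to\infty$ with $\varepsilon$ and the miner fixed. On $|\ell|\le(1+2\varepsilon)\Delta$ we have $|\omega\ell|\le(1-4\varepsilon^2)\pi/2$, so the tangent is bounded. Hence $p=1+O(1/\Delta)$ everywhere, and inside this interval
$$\frac S2\,p'=\frac{\theta^2+(p-1)^2}{1-\varepsilon},\qquad(\ln p')'=O(1/\Delta). \tag{6}$$

**Any epoch.** One of the two choices of $v$ makes the middle term of (5) at least $|dp-1|\,\kappa/2$. Therefore
$$\max_vG\ge|dp-1|\,\kappa/2-O(\Delta^{-2}). \tag{7}$$

**Epochs with $|\ell|\le(1+\varepsilon)\Delta$.** We show that here $\max_vG\ge\theta^2$ for every $d>0$, once Δ is large. If $|dp-1|\ge1/\Delta$, this follows from (7), since $\theta^2=O(\Delta^{-2})$.

Otherwise $d=1+O(1/\Delta)$. Average (5) over a random $v\in\{\alpha,\beta\}$ with mean $1/p$, so that the middle term vanishes. By (6), $p'(\ell+\zeta)=(1+o(1))p'(\ell)$ for $|\zeta|\le\sqrt\Delta$. By (4) and dominated convergence, $\mathbb E[z^2;\,|z|\le\sqrt\Delta]=S+o(1)$. Both estimates are uniform in $\ell$ and $d$. As $R\ge0$,
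$$\max_vG\ \ge\ -(1+o(1))(p-1)^2+(1-o(1))\,\frac{\theta^2+(p-1)^2}{1-\varepsilon}\ \ge\ \theta^2 .$$

**Expected profit.** Under a Δ-punctual rule, $|\ell_k|>(1+\varepsilon)\Delta$ has probability at most $1/(\varepsilon\Delta)$, and (7) still applies on that event. So $\mathbb E\,G(\ell_k,d_k,v_k)\ge\theta^2-O(\Delta^{-3})$ for every $k$. Substitute this in (3), recall that $\theta=(1-\varepsilon)(1-2\varepsilon)\pi S/(4\Delta)$, and take $\varepsilon$ arbitrarily small.

This gives the first statement below. The second follows because a Δ-punctual rule is also $\Delta'$-punctual for every $\Delta'>\Delta$.

**Theorem 3.** *Fix an interior miner. As $\Delta\to\infty$, uniformly over all Δ-punctual rules,*
$$P\ge(1-o(1))\;cr\Big(\frac{\pi S(r)}{4\Delta}\Big)^2 ,$$
*and an on-off strategy achieves this. In particular, $P>0$ under every punctual rule.*

## 5 The Coin's Best Response

We now match Theorem 3. Put $\Gamma=2h_{\max}/h_{\min}$. The rule will maintain a *reference power* $\rho\in[h_{\min},h_{\max}]$ in place of the unknown $r$. In this section $v=\rho/h$ and $d=D/\rho$. Thus $v\in[2/\Gamma,\Gamma/2]$, the lag still changes by $z=dv\xi-1$, and identity (5) still holds.

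### 5.1 The Tangent Response

**Keeping the schedule.** We claim that there is a constant $L$, depending only on Γ and the law of $\xi$, with the following property. If $\Delta>L$ and a rule always satisfies
$$d\in[1/\Gamma,\Gamma],\qquad d=1/\Gamma\ \text{ if }\ \ell\ge\Delta-L,\qquad d=\Gamma\ \text{ if }\ \ell\le L-\Delta, \tag{8}$$
then it is Δ-punctual and $\sup_k\mathbb E\ell_k^2<\infty$, however $\rho$ changes over time.

Indeed, always $-1\le z\le\Gamma^2\xi$. Moreover, $z\le\xi/2-1$ when $\ell\ge\Delta-L$, and $z\ge2\xi-1$ when $\ell\le L-\Delta$. Choose $\lambda>0$ so small that
$$A=\mathbb Ee^{\lambda\Gamma^2\xi}<\infty,\qquad g=\max\{\mathbb Ee^{\lambda(\xi/2-1)},\ \mathbb Ee^{\lambda(1-2\xi)}\}<1 .$$
For either sign, $Y_k=e^{\lambda(\pm\ell_k-\Delta+L)}$ satisfies $Y_1\le1$ and $\mathbb EY_{k+1}\le g\,\mathbb EY_k+A$. So $\mathbb EY_k\le A/(1-g)$ for all $k$. This bounds the second moments and gives
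$$\mathbb E(|\ell_k|-\Delta)^+\le\frac{2Ae^{-\lambda L}}{\lambda(1-g)},$$
which is at most $1$ for large $L$.

**The response.** Fix $\varepsilon\in(0,1)$. Let $\alpha,\beta$ now be any numbers with $2/\Gamma\le\alpha\le1\le\beta\le\Gamma/2$, and put
$$S=\nu+(1+\nu)(\beta-1)(1-\alpha),\qquad s=S+\varepsilon,$$
$$\theta=\frac{\pi(S+2\varepsilon)}{4\Delta},\qquad\mu=(1+\nu)(\alpha+\beta)-2 .$$
We first choose a small $\delta>0$, and then take Δ large enough that $\theta\le\delta$. In this subsection, implied constants depend only on $\varepsilon$, Γ and the law of $\xi$.

Write $Q=\theta^2+(p-1)^2$, and define $p$ by $p(0)=1$ and
$$p'=\begin{cases}2Q/s&\text{if }|p-1|\le\delta,\\ \delta Q&\text{if }|p-1|>\delta,\end{cases}$$
until $p$ reaches Γ on the right and $1/\Gamma$ on the left. Beyond these points $p$ is constant. On the *central interval*, where $|p-1|\le\delta$, we have $p=1+\theta\tan(2\theta\ell/s)$. The response is
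$$d(\ell)=\begin{cases}(1-\mu Q/s)/p&\text{if }|p-1|\le2\delta,\\ 1/p&\text{otherwise.}\end{cases}$$

The distance from $0$ to either point at which $p$ becomes constant is at most
$$\int_0^\infty\frac{s\,d\zeta}{2(\theta^2+\zeta^2)}+\int_\delta^\infty\frac{d\zeta}{\delta\zeta^2}=\frac{S+\varepsilon}{S+2\varepsilon}\,\Delta+\frac1{\delta^2}.$$
Since $S$ is bounded, this is at most $\Delta-L$ for large Δ. In the first case of its definition, $d=1+O(\delta)$. Hence $d(\cdot)$ satisfies (8).

**The remainder.** Almost everywhere $p'\le2Q/s$ and
$$|(\ln Q)'|=2|p-1|\,p'/Q\le C\delta,\qquad C=\max(4/\varepsilon,2\Gamma).$$
Therefore
$$R(\ell,z)\le\frac{Q(\ell)}{s}\,z^2e^{C\delta|z|}. \tag{9}$$
Since $|z|\le1+\Gamma^2\xi$, for small $\delta$ we have $\mathbb E[(z^2+|z|^3)e^{C\delta|z|}]=O(1)$. Consequently $\mathbb E[z^2e^{C\delta|z|}]=\mathbb Ez^2+O(\delta)$.

We now bound $G(\ell,d(\ell),v)$ for $v\in[\alpha,\beta]$.

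**Lags with $|p-1|\le2\delta$.** From $(v-\alpha)(v-\beta)\le0$ we get
$$\mathbb E(v\xi-1)^2=(1+\nu)v^2-2v+1\le S+\mu(v-1).$$
As $d=1+O(\delta)$, inequality (9) gives $\mathbb ER\le(Q/s)\big(S+\mu(v-1)+O(\delta)\big)$. The middle term of (5) equals $-(\mu Q/s)(v-1+O(\delta))$. The first term equals $-(p-1)^2+O(\delta)Q$. The multiples of $v-1$ cancel, and for small $\delta$
$$G\le-(p-1)^2+\frac Qs\big(S+O(\delta)\big)\le-(p-1)^2+Q=\theta^2 .$$

**Lags with $|p-1|>2\delta$.** Here $Q(\ell)\ge2(\theta^2+\delta^2)$, so the central interval is at distance at least $(\ln2)/(C\delta)$ from $\ell$. A step $z$ shorter than this stays where $p'\le\delta Q$, and then $R\le\delta Q(\ell)z^2e^{C\delta|z|}$. For any other step, multiply the right side of (9) by $C\delta|z|/\ln2\ge1$. Together these bounds give
$$\mathbb ER=O(\delta)Q=O(\delta)(p-1)^2.$$
The middle term of (5) is zero and $p\le\Gamma$, so $G\le0$ for small $\delta$.

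We summarize the construction.

**Lemma 4.** *For every $\varepsilon\in(0,1)$ there is $\Delta_0(\varepsilon)$, depending also on Γ and the law of $\xi$, such that the following holds for $\Delta\ge\Delta_0(\varepsilon)$ and all $\alpha,\beta$ as above. The response $d(\cdot)$ satisfies (8), the potential Φ is Γ-Lipschitz, and $G(\ell,d(\ell),v)\le\theta^2$ for all $\ell\in\mathbb R$ and $v\in[\alpha,\beta]$.*

If the coin knew the miner, taking $\rho=r$ in Lemma 4 would already match Theorem 3. We next remove this knowledge.

### 5.2 The Tangent Rule

The rule learns the reference power by tracking the observed power. It learns the miner's size by trying optimistic guesses and setting aside those that fail too often.

Fix $\varepsilon$ and $\Delta\ge\Delta_0(\varepsilon)$. Choose a finite family $\mathcal I$ of subintervals of $[h_{\min},h_{\max}]$ such that every subinterval $I'$ lies in some $I\in\mathcal I$ with $S_I\le S_{I'}+\varepsilon$ on the whole range. By uniform continuity, the intervals with endpoints on a fine grid will do.

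Time is divided into *phases*, and phase $j$ has $j$ epochs. The rule keeps a failure count for each $I\in\mathcal I$, initially zero. It also keeps a number $q_j\in[1/h_{\max},1/h_{\min}]$, with $q_1$ arbitrary. In phase $j$ it does the following.

1. Set $\rho_j=1/q_j$. Call an interval *eligible* if it has at most $\sqrt j$ failures. Let $I_j=[a',M']$ be an eligible interval minimizing $S_I(\rho_j)$, or any interval if none is eligible.
2. Take $d(\cdot)$ and $\theta_j$ from Lemma 4 with $\alpha=\min(1,\rho_j/M')$ and $\beta=\max(1,\rho_j/a')$, so that $S=S_{I_j}(\rho_j)$. Use $D_k=\rho_j\,d(\ell_k)$ throughout the phase.
3. Record a failure of $I_j$ if, summing over the phase,
$$\sum_k\big(2-\rho_jt_k/H_k-d(\ell_k)\big)>j\theta_j^2+j^{9/10}.$$
4. Let $\tilde q_j$ be the phase average of $t_k/H_k$, and let $\hat q_j$ be its nearest point in $[1/h_{\max},1/h_{\min}]$. Set $q_{j+1}=q_j+j^{-1/2}(\hat q_j-q_j)$.

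The rule satisfies (8), so it is Δ-punctual. To bound its premium, fix any miner, interior or not, and any strategy. Until (11), implied constants may depend on Δ, $\varepsilon$ and the miner, but not on the phase or the strategy.

**Most phases are good.** Let $I^*\in\mathcal I$ contain $[a,M]$ and satisfy $S_{I^*}(\cdot)\le S(\cdot)+\varepsilon$. Call a phase *good* if $I^*$ is eligible at its start and no failure is recorded at its end.

Suppose $I_j=I^*$. Then $v_k\in[\alpha,\beta]$ throughout the phase, and $\rho_jt_k/H_k=v_k\xi_k$. By Lemma 4, the variables
$$2-v_k\xi_k-d(\ell_k)+\Phi(\ell_{k+1})-\Phi(\ell_k)$$
have conditional means at most $\theta_j^2$. Their conditional variances are bounded. The Φ terms telescope to a quantity with bounded second moment. So the sum in step 3 is at most $j\theta_j^2$ plus a variable with second moment $O(j)$.

By Chebyshev's inequality, phase $j$ records a failure of $I^*$ with probability $O(j^{-4/5})$. The expected number of its failures before phase $j$ is thus $O(j^{1/5})$. By Markov's inequality, $I^*$ is ineligible in phase $j$ with probability $O(j^{-3/10})$.

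Among the first $J$ phases, at most $|\mathcal I|(\sqrt J+1)$ record a failure of an eligible interval. The expected number of these $J$ phases that are not good is therefore $O(J^{7/10})$.

**Profit in one phase.** Put
$$F(q)=aWq+\frac cq,\qquad\Theta(h)=\frac{\pi(S(h)+3\varepsilon)}{4\Delta}.$$
Note that $U(h)=W+ca-FC-F(1/h)$. Let $\bar q_j\in[1/M,1/a]$ be the phase average of $1/h_k$. The difference $\tilde q_j-\bar q_j$ is an average of $j$ martingale differences with bounded variance, so $\mathbb E|\tilde q_j-\bar q_j|=O(j^{-1/2})$. Also, $\hat q_j$ lies between $\tilde q_j$ and $\bar q_j$.

In a good phase $\theta_j\le\Theta(\rho_j)$, and the test in step 3 gives
$$\sum_kD_k\ge j\big(2\rho_j-\rho_j^2\tilde q_j-\rho_j\Theta(\rho_j)^2\big)-O(j^{9/10}).$$
Since $F(q_j)+F'(q_j)(\hat q_j-q_j)=aW\hat q_j+c(2\rho_j-\rho_j^2\hat q_j)$, it follows that
$$\sum_k\Big(\frac{aW}{h_k}+cD_k\Big)\ge j\Big(F(q_j)+F'(q_j)(\hat q_j-q_j)-c\rho_j\Theta(\rho_j)^2\Big)-e_j, \tag{10}$$
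where $e_j=O(j^{9/10}+j|\tilde q_j-\bar q_j|)$. In any other phase (10) holds with $e_j=O(j)$. Thus $\sum_{j\le J}\mathbb Ee_j=O(J^{19/10})$.

**Moving the reference does not pay.** By step 4 and Taylor's formula,
$$jF'(q_j)(\hat q_j-q_j)=j^{3/2}\big(F(q_{j+1})-F(q_j)\big)+O(j^{1/2}).$$
As $F$ is bounded on the relevant interval, summation by parts shows that the sum of these terms over $j\le J$ is $O(J^{3/2})$.

Let $b_j$ be the expected distance from $q_j$ to $[1/M,1/a]$. By convexity, $b_{j+1}\le(1-j^{-1/2})b_j+O(1/j)$. Since $\sum j^{-1/2}=\infty$ and $1/j=o(j^{-1/2})$, we get $b_j\to0$.

**Expected profit.** The first $J$ phases contain $J(J+1)/2$ epochs, and an unfinished phase adds $O(J)$. All the errors above are $o(J^2)$. So (2) and (10) bound $u_K$, up to $o(1)$, by a weighted average of $\mathbb E[U(\rho_j)+c\rho_j\Theta(\rho_j)^2]$ with weights proportional to $j$. The function in brackets is Lipschitz and $b_j\to0$. Hence
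$$\limsup_{K\to\infty}u_K\le\max_{h\in[a,M]}\big[U(h)+ch\,\Theta(h)^2\big]. \tag{11}$$

Finally, let $\varepsilon=\varepsilon(\Delta)$ tend to zero slowly enough that $\Delta\ge\Delta_0(\varepsilon)$. This choice does not depend on the miner. If $h_\Delta$ attains the maximum in (11), then $P\le ch_\Delta\Theta(h_\Delta)^2$. Also $U(h_\Delta)\ge U(h^*)-O(\Delta^{-2})$, so $h_\Delta\to h^*$ by strict concavity. We have proved the following.

**Theorem 5.** *For all large Δ there is a Δ-punctual rule, depending only on Δ, $\tau$, the range and the law of $\xi$, under which every miner satisfies $P\le C_0\,cM/\Delta^2$. The constant $C_0$ depends only on the range and $\nu$. Moreover, for every fixed miner, as $\Delta\to\infty$,*
$$P\le ch^*\Big(\frac{\pi S(h^*)}{4\Delta}\Big)^2+o(\Delta^{-2}).$$

For an interior miner $h^*=r$, so Theorems 3 and 5 together give (1).

### 5.3 Other Parties' Best Response

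Now let all miners be rational. A *steady profile* is one in which every miner uses a constant power regardless of the history. We assume that unilateral deviations keep the total power in the range.

Suppose that some miner in a steady profile uses part, but not all, of her capacity. If her power does not maximize her function $U$, another constant power is better. If it does, she is interior and Theorem 3 gives her a profitable deviation. In the other direction, if every miner's power maximizes her $U$, Theorem 5 bounds the gain from any deviation.

**Corollary 6.** *Under any punctual rule, a steady profile can be a Nash equilibrium only if every miner is either idle or at full capacity. Under the tangent rule, every equilibrium of the game restricted to constant powers is an $O(\Delta^{-2})$-equilibrium of the game in which powers may change every epoch.*

Thus the failure of steady mining that Fiat et al. [2] found under Bitcoin's rule cannot be repaired exactly by any punctual rule.

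## 6 Discussion

For punctual rules, the diagnosis of Goren and Spiegelman is correct, and (1) measures its effect. In their deterministic model, fix an interior miner, the reward rate $W$, and a tolerance of $\Lambda=\Delta\tau$ time units. Write $\sigma^2=(r-a)(M-r)/(aM)$. As the epochs shrink, the least possible premium is asymptotic to
$$cr\Big(\frac{\pi\sigma^2}{4}\cdot\frac{\tau}{\Lambda}\Big)^2 .$$
The best discrete rule therefore approximates continuous adjustment to second order in the epoch length, whereas ASERT is at best first order.

With a fixed number $B$ of Poisson blocks per epoch and a tolerance of $n=B\Delta$ blocks, the least premium as $n\to\infty$ is asymptotic to
$$cr\Big(\frac{\pi\,(1+(B+1)\sigma^2)}{4n}\Big)^2 .$$
Shorter epochs help, but a premium remains even when the difficulty is updated after every block.

These results have limits. They concern the gain from timing, and no punctual rule affects the gain from permanently withholding power. They do not cover rules that let the schedule drift without bound. The upper bound assumes truthful timestamps, a constant reward, constant competing power, and power that is fixed within each epoch. It is also asymptotic: our $\Delta_0$ is large and the rule learns slowly, so we do not propose it for deployment as it stands.

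Two questions seem worth pursuing. One is how the constant in (1) changes if a miner may react to block arrivals within an epoch. The other is how quickly the competing power may drift before second-order accuracy is lost.
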